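# The Coupling Effect of a Fixed Grid: The Limit Law of Maximum Likelihood in Uniform Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The time of an event is often recorded only through the fixed-length segment that contains it. When the segment grid has a uniformly random offset, learning the event time distribution from such labels is the uniform deconvolution problem. The pointwise behavior of the nonparametric maximum likelihood estimator has remained unknown for distributions that extend over more than one segment length. Groeneboom and Jongbloed (2025) proposed two competing conjectures, both rescalings of Chernoff's distribution. In this paper, we determine the limit law for distributions with bounded support. We assume only a positive derivative at the points that lie a whole number of segments from the target point. The error has order $n^{-1/3}$, and its limit is given by a system of coupled isotonic regressions. We compute the tail exponent of this limit and prove that both conjectures fail whenever at least two points are coupled. For log-concave densities, the limit is then not Chernoff's distribution at any scale.

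## 1 Introduction

Many learning problems come with labels that are coarser than the quantity to be learned. For events in time, a common protocol cuts a recording into segments of equal length and asks which segment contains the event. Audio collections are annotated in fixed-length clips (Gemmeke et al., 2017), and periodic inspections produce data of the same kind. The natural learner minimizes the empirical log loss of these labels over all event time distributions. This is the nonparametric maximum likelihood estimator (NPMLE).

If the event time varies over at most one segment length, the NPMLE is an isotonic regression, and its pointwise error converges to Chernoff's distribution at rate $n^{-1/3}$. Beyond that case the estimator is computed iteratively, and its limit law has been open. Groeneboom and Jongbloed (2025) formulated two candidates. One extends the formula for short supports. The other is borrowed from a model with randomly varying segment lengths (Groeneboom, 2024).

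The difficulty comes from the grid. Whenever a segment boundary falls close to $t$, other boundaries fall equally close to $t\pm1, t\pm2,\dots$. The estimation errors at these points therefore interact at leading order. Existing arguments for interval-censored data establish a Chernoff limit by showing that such interactions are negligible. In this work, we keep the interactions and analyze the system that they generate.

Our contributions are:

- A limit theorem for the NPMLE, with existence and uniqueness of the coupled limit process.
- A variational formula for the tail exponent of the limit, with an exact criterion for when it agrees with the conjectured exponents.
- A proof that both conjectures hold when only one grid point lies in the support, and that both fail otherwise.

The analysis covers bounded supports. It excludes the finitely many target points whose grid passes through an endpoint of the support.

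## 2 Problem Setting

We measure time in units of the segment length. Each of $n$ independent recordings contains one instantaneous event.

### 2.1 The Assumed Data Distribution

The event time $X\ge 0$ has distribution function $F_0$, and the support has a finite maximum $T$. We want to estimate $F_0(t)$ for some $t\in(0,T)$. Let $t_1<\dots<t_m$ be the points of $t+\mathbb Z$ in $[0,T]$, and let $j$ be the index with $t_j=t$.

**Assumption 1.** We have $0<t_1$ and $t_m<T$, and $F_0$ has a derivative $f_k>0$ at each $t_k$.

Put $t_0=t_1-1$ and $t_{m+1}=t_m+1$. Write $u_k=F_0(t_k)$, $p_k=u_k-u_{k-1}>0$ and $f=(f_1,\dots,f_m)$.

### 2.2 The Assumed Labeling Model

Each recording is cut along $V+\mathbb Z$, where $V$ is uniform on $[0,1)$ and independent of $X$. The label identifies the segment $(Y-1,Y]$ that contains $X$. The difference $Y-X$ is uniform on $[0,1)$ and independent of $X$. We therefore observe $X$ with additive uniform noise, and $Y$ has density $p(z)=F_0(z)-F_0(z-1)$.

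**Definition 1.** The *NPMLE* $\hat F_n$ is any measurable choice of maximizer of

$$\sum_{i=1}^n\log\big(F(Y_i)-F(Y_i-1)\big)\tag{1}$$

over distribution functions on $[0,\infty)$.

If the grid passes through $t$, the label is multinomial with probabilities $p_1,\dots,p_{m+1}$. Its Fisher information for $(u_1,\dots,u_m)$ is a symmetric tridiagonal matrix $J$, with inverse $\Sigma$:

$$J_{kk}=\frac1{p_k}+\frac1{p_{k+1}},\qquad J_{k,k+1}=-\frac1{p_{k+1}},\qquad \Sigma_{kl}=u_k(1-u_l)\quad(k\le l).\tag{2}$$

The off-diagonal entries of $J$ are nonpositive, and all entries of $\Sigma$ are positive.

### 2.3 The Conjectured Limits

Let $Z$ be the minimizer of $W(x)+x^2$, where $W$ is standard two-sided Brownian motion. The law of $Z$ is Chernoff's distribution. In our notation, the two candidate limits for $n^{1/3}(\hat F_n(t)-F_0(t))$ are $s_AZ$ and $s_BZ$, where

$$s_A^3=4f_j\Sigma_{jj}=4f_jF_0(t)\big(1-F_0(t)\big),\qquad s_B^3=\frac{4f_j}{J_{jj}}.\tag{3}$$

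Conjecture A is the short-support formula. Conjecture B is the formula for random segment lengths, evaluated at a constant length.

We use the known tail of $Z$. Let $-\alpha\approx-2.338$ be the largest zero of the Airy function. Integrating the density asymptotics of Groeneboom (1989, Corollary 3.4) gives

$$\log P(Z>z)=-\tfrac23z^3-2^{1/3}\alpha z+O(\log z),\qquad z\to\infty.\tag{4}$$

## 3 The Coupled Isotonic Regression

We first describe the limit object. Vector inequalities and monotonicity are understood coordinatewise, and $|\cdot|$ is the maximum norm. Let $\mathcal X$ be the space of continuous paths $\xi:\mathbb R\to\mathbb R^m$ with $\xi(0)=0$ and $\xi(x)=o(|x|)$ at infinity, normed by

$$\|\xi\|=\sup_x\frac{|\xi(x)|}{1+|x|}.$$

For a function $G$ we always write $g(x)=G(x)-fx$.

**Definition 2.** A nondecreasing, right-continuous $G:\mathbb R\to\mathbb R^m$ is a *solution* for $\xi\in\mathcal X$ if $g(x)=o(|x|)$ at infinity and there is a function $R\ge0$ such that

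$$R(b)-R(a)=\xi(b)-\xi(a)-\int_a^bJg(x)\,dx\quad(a<b),\qquad R_k=0\quad dG_k\text{-a.e.}\tag{5}$$

These are the optimality conditions for fitting $m$ monotone functions jointly, with squared loss weighted by $J$.

**Theorem 1.** Every $\xi\in\mathcal X$ has exactly one solution $G$, and $G(x)$ is measurable in $\xi$. If $\xi$ is two-sided Brownian motion with covariance matrix $J$, then $g$ is stationary, $G$ is almost surely continuous at $0$, and $G(0)$ has a symmetric law.

*Proof.* See Appendix A.1. The signs of the entries of $J$ give a maximum principle, from which we obtain uniqueness and compactness. ∎

In the rest of the main text, $G$ is the solution for this Brownian motion.

Both conjectured laws arise by simplifying Eq. 5. Recall that the greatest convex minorant of $\sigma W(x)+f_jx^2/2$ has slope at zero distributed as $(4f_j\sigma^2)^{1/3}Z$. Fitting coordinate $j$ on its own uses the noise $(\Sigma\xi)_j$ and gives $s_AZ$. Treating the other coordinates as known uses the noise $\xi_j/J_{jj}$ and gives $s_BZ$. When $m=1$, both procedures coincide with Eq. 5.

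## 4 The Limit Law and Tails of Maximum Likelihood

Section 4.1 identifies the limit of the NPMLE. Section 4.2 computes its tail exponent, and Section 4.3 compares it with the two conjectures.

### 4.1 The Limit Law

**Theorem 2.** Under Assumption 1,

$$n^{1/3}\big(\hat F_n(t_k)-F_0(t_k)\big)_{k=1}^m\ \xrightarrow{d}\ G(0).$$

*Proof.* See Appendix A.2. We show that the rescaled estimator satisfies Eq. 5 up to a vanishing error. ∎

### 4.2 The Tail Exponent

Call $g\in L^2(\mathbb R;\mathbb R^m)$ *admissible* if $fx+g(x)$ has a nondecreasing version, which we take to be right-continuous. Define

$$\Lambda=\inf\Big\{\tfrac12\int g^\top Jg\ :\ g\text{ admissible},\ g_j(0)\ge1\Big\}.\tag{6}$$

By Eq. 4, the conjectured laws have cubic tail exponents $\Lambda_A=1/(6f_j\Sigma_{jj})$ and $\Lambda_B=J_{jj}/(6f_j)$. The comparison involves the following condition on hazard rates:

$$\frac{f_k}{1-u_k}\ge\frac{f_j}{1-u_j}\quad(k>j),\qquad\frac{f_k}{u_k}\ge\frac{f_j}{u_j}\quad(k<j).\tag{H}$$

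**Theorem 3.** As $y\to\infty$,

$$y^{-3}\log P(G_j(0)>y)\to-\Lambda.$$

Moreover, $\Lambda\ge\Lambda_A$, with equality if and only if (H) holds. If $m\ge2$, then $\Lambda<\Lambda_B$.

*Proof.* See Appendix A.3. We combine Schilder's theorem with an energy inequality for Eq. 5. ∎

### 4.3 The Resolution of the Two Conjectures

Under (H), the cubic exponent cannot separate the true law from Conjecture A. The term of order $y$ does.

**Theorem 4.** If $m=1$, then $G_j(0)\overset d=s_AZ=s_BZ$. If $m\ge2$, there is $c>0$ such that, for all large $y$,

$$e^{cy^3}P(s_BZ>y)\ \le\ P(G_j(0)>y)\ \le\ P(G_j(0)\ge y)\ \le\ e^{-cy}P(s_AZ>y).$$

If $m\ge2$ and (H) holds, then $G_j(0)$ is not distributed as $a+sZ$ for any constants $a,s$.

*Proof.* See Appendix A.4. The linear term in Eq. 4 comes from an eigenvalue of a killed Brownian motion. A second coordinate adds a constraint that strictly increases the corresponding decay rate. ∎

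Together, the theorems show that the conjectured rate is correct, and that either conjectured law is correct exactly when $m=1$. For $m\ge2$, the far tails of the NPMLE are lighter than those from fitting one coordinate alone, and heavier than those from knowing the other coordinates.

## 5 Examples

### 5.1 Log-Concave Densities

If $F_0$ has a log-concave density on $[0,T]$, then $F_0$ and $1-F_0$ are log-concave, so (H) holds. This includes the uniform and truncated exponential distributions.

For the uniform distribution on $[0,2]$ and $t=1/2$, we have $m=2$ and $(p_1,p_2,p_3)=(\frac14,\frac12,\frac14)$. Hence $\Lambda=\Lambda_A=16/9$ and $\Lambda_B=2$. Conjecture A has the right leading exponent, but the limit is not a Chernoff law.

### 5.2 A Drop in the Hazard Rate

Let the density equal $9/10$ on $[0,1]$ and $1/20$ on $(1,3]$, and take $t=1/2$. The hazard rate is $18/11$ at $t$ and $2/3$ at $t+1$. Condition (H) fails, so $\Lambda_A<\Lambda<\Lambda_B$. Neither conjecture has the right leading exponent.

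## 6 Related Work

### 6.1 Coarse Labels and Interval Censoring

Fotakis et al. (2021) study efficient learning when a label reveals only a set that contains the truth. For event times, the classical model is interval censoring. Chernoff limits for the NPMLE are known for one inspection time (Groeneboom and Wellner, 1992), for two separated inspection times with a joint density (Groeneboom, 1996), and for uniform noise of continuously distributed length (Groeneboom, 2024). The last two results show that interactions between different locations average out, which does not happen on a fixed grid. The sign structure of the information matrix is also used by Geskus and Groeneboom (1999).

### 6.2 Uniform Deconvolution

Van Es and van Zuijlen (1996) study convex minorant estimators, and Groeneboom and Jongbloed (2003) study the NPMLE and density estimation. Groeneboom and Jongbloed (2025) describe the connection to a grid of inspection times and pose the problem settled here.

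### 6.3 Coupled Monotone Estimators

Isotonic regression with a matrix-weighted loss goes back to Sasabuchi et al. (1983). The closest precedent for our limit is the system of self-induced convex minorants that Groeneboom et al. (2008) obtain for current status data with competing risks. We follow their scheme of proving tightness and identifying subsequential limits through uniqueness. The link between parabolic drift, a change of measure and the Airy operator is due to Groeneboom (1989).

## 7 Discussion

### Implications for Confidence Intervals

Suppose that $m\ge2$ and that an interval around $\hat F_n(t)$ is calibrated with Chernoff quantiles. At sufficiently high confidence levels, Theorems 2 and 4 show that the scale $s_A$ is asymptotically conservative, while the scale $s_B$ undercovers. Our results do not order the three laws at moderate confidence levels.

### Limitations and Future Directions

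An unbounded support would couple infinitely many coordinates, and our argument does not cover that case. When (H) fails, we refute both conjectures but do not exclude a Chernoff law with a third scale. An explicit density for $G_j(0)$ also remains to be found.

## 8 Conclusions

We have derived the pointwise limit law of maximum likelihood for fixed-length presence labels with a random offset. The grid couples the errors at points that are a whole number of segments apart. This coupling preserves the cube-root rate, but it changes the limit distribution and rules out both conjectured laws.

## A Appendix

Put $w=\Sigma\mathbf 1$, so that $w>0$ and $Jw=\mathbf 1$. Constants $c,C>0$ may change between lines. In Appendix A.1 they depend only on $J$ and $f$.

We write $G_k^{-1}(v)=\inf\{x:G_k(x)\ge v\}$. This map sends Lebesgue measure to $dG_k$. Hence, if $R_k=0$ $dG_k$-a.e., then $R_k(G_k^{-1}(v))=0$ for almost every level $v$ that $G_k$ crosses. If $R_k$ is continuous, this holds for every such level.

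Admissible functions are bounded, because monotonicity of $G_k$ gives $|g_k(x)|^3\le3f_k\int g_k^2$.

### A.1 Proof of Theorem 1

**1. Uniqueness.** Let $(G,R)$ and $(\bar G,\bar R)$ satisfy Definition 2 for the same $\xi$, and put $d=G-\bar G$. Given a small $\theta>0$, choose $K\ge1$ such that $|g(x)|,|\bar g(x)|\le\theta(K+|x|)$ for all $x$. Let

$$N=\sup_{k,x}\frac{|d_k(x)|}{w_k(K+|x|)}<\infty.$$

Suppose $d_k(x)>0$, and take levels $\bar G_k(x)<v'<v<G_k(x)$. Put $a=G_k^{-1}(v)\le x$ and $b=\bar G_k^{-1}(v')>x$. By the growth bounds, both $x-a$ and $b-x$ are at most $2\theta(K+|x|)/(f_k-\theta)$.

Since $R_k(a)=\bar R_k(b)=0$, the increment of $R_k-\bar R_k$ over $[a,b]$ is nonnegative. Thus $\int_a^b(Jd)_k\le0$. On $[a,b)$ we have $d_k\ge v-v'$. Also, $\sum_{l\ne k}|J_{kl}|w_l=J_{kk}w_k-1$. It follows that

$$J_{kk}(v-v')\le(J_{kk}w_k-1)\,N\,(1+C\theta)(K+|x|).$$

Let $v-v'\uparrow d_k(x)$, and repeat the argument with the two solutions exchanged. We obtain

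$$N\le\max_k\Big(1-\frac1{J_{kk}w_k}\Big)(1+C\theta)N.$$

For small $\theta$ this forces $N=0$.

**2. A bound for approximate solutions.** Let $h\in(0,\infty]$, and let $\xi$ be a path with $\|\xi\|<\infty$, possibly discontinuous. We call a nondecreasing right-continuous $G$ an *$\varepsilon$-solution on $[-h,h]$* if the following hold.

- If $h<\infty$, then $\sup|g|\le\varepsilon h$. If $h=\infty$, then $g(x)=o(|x|)$.
- There is $R\ge0$, with $R_k=0$ $dG_k$-a.e., such that for all $a<b$ in the domain,

$$\Big|R(b)-R(a)-\xi(b)+\xi(a)+\int_a^bJg\Big|\le\varepsilon\Big(\int_a^b|g|+(1+|a|+|b|)^2\Big).\tag{7}$$

**Lemma 1.** For every sufficiently small $\theta>0$ there is $\varepsilon_0>0$ such that every $\varepsilon$-solution with $\varepsilon\le\varepsilon_0$ satisfies

$$|g(x)|\le C(1+\|\xi\|)/\theta+C\theta|x|.$$

*Proof.* Take $\theta\le\min(1,\min_kf_k/(2w_k))$, and let

$$A=\sup_{k,x}\big(|g_k(x)|/w_k-\theta|x|\big)<\infty.$$

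We may assume that $A$ exceeds a large constant. Choose $(k,x^*)$ within $1$ of the supremum, and put $M=A+\theta|x^*|$. Then

$$|g_k(x^*)|\ge w_k(M-1),\qquad |g_l(x)|\le w_l\big(M+\theta|x-x^*|\big)\quad\text{for all }l,x.$$

Let $\ell=c_0M$ for a small constant $c_0\le1$. Points within $\ell$ of $x^*$ have modulus at most $2M/\theta$. They lie in the domain when $\varepsilon_0$ is small, because $w_k(M-1)\le\varepsilon h$ if $h<\infty$.

Suppose $g_k(x^*)>0$. Then

$$G_k(x^*)-G_k(x^*-\ell)\ge f_k\ell/2-w_k>0.$$

Inverting a suitable level just below $G_k(x^*)$ gives $a\in(x^*-\ell,x^*]$ with $R_k(a)=0$ and $G_k(a)\ge G_k(x^*)-1$. Put $b=a+\ell$. On $[a,b]$ we have $g_k\ge w_k(M-1)-1-f_k\ell$. Using $Jw=\mathbf 1$ and the signs of $J$, we get

$$(Jg)_k\ge M-C(1+\ell)\ge M/2\quad\text{on }[a,b].$$

Eq. 7 now gives

$$0\le R_k(b)-R_k(a)\le C\|\xi\|M/\theta-c_0M^2/2+C\varepsilon M^2/\theta^2.$$

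For small $\varepsilon_0$, this yields $A\le M\le C\|\xi\|/\theta$.

If $g_k(x^*)<0$, invert a level just above $G_k(x^*)$. This gives $b\in(x^*,x^*+\ell]$ with $R_k(b)=0$ and $G_k\le G_k(x^*)+1$ to the left of $b$. On $[b-\ell,b)$ we have $(Jg)_k\le-M/2$. The same bound follows from $R_k(b)-R_k(b-\ell)\le0$. ∎

**3. Stability.**

**Lemma 2.** Let $G_n$ be an $\varepsilon_n$-solution for $\xi_n$ on $[-h_n,h_n]$, where $\varepsilon_n\to0$ and $h_n\to\infty$. Suppose that $\sup_n\|\xi_n\|<\infty$ and $\xi_n\to\xi\in\mathcal X$ locally uniformly. Then $\xi$ has a solution $G$, and $G_n\to G$ at the continuity points of $G$.

*Proof.* By Lemma 1 and Helly's theorem, every subsequence has a further subsequence that converges to a nondecreasing right-continuous $G$ at its continuity points. Since $\theta$ is arbitrary in Lemma 1, $g(x)=o(|x|)$.

In particular, $G_k$ is not constant, so $R_{n,k}$ eventually has a zero in a fixed compact set. By Eq. 7, along another subsequence $R_n$ converges locally uniformly to a continuous $R\ge0$ that satisfies the identity in Eq. 5.

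Every neighborhood of a support point of $dG_k$ eventually has positive $dG_{n,k}$-mass, and so contains a zero of $R_{n,k}$. Hence $R_k$ vanishes on the support of $dG_k$, and $G$ is a solution. By uniqueness, the whole sequence converges. ∎

**4. Existence.** First suppose that $\xi$ is absolutely continuous with $\xi'\in L^2$. The admissible functions form a closed convex set, so $\frac12\int g^\top Jg-\int g^\top\xi'$ has a minimizer on it. Define $R$, up to an additive constant, by the identity in Eq. 5.

Let $U$ be a bounded neighborhood of a support point $a$ of $dG_k$. Moving a fraction of the mass of $dG_k$ from $U$ to any point $x$ is a feasible perturbation. The first-order condition is

$$R_k(x)\,dG_k(U)\ge\int_UR_k\,dG_k.$$

Shrinking $U$ shows that $a$ is a global minimizer of $R_k$. Normalizing this minimum to zero gives a solution. Paths of this kind are dense in $\mathcal X$, so Lemma 2 gives existence for every $\xi\in\mathcal X$.

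Lemma 2 also shows that $G_k(x)$ is upper semicontinuous in $\xi$ and that $G_k(x-)$ is lower semicontinuous. Both are therefore measurable.

**5. Invariances.** Substitution in Eq. 5 shows that:

- $G(x+a)-fa$ is the solution for $\xi(x+a)-\xi(a)$;
- $-G((-x)-)$ is the solution for $\xi(-x)$;
- $G(yx)/y$ is the solution for $\xi(yx)/y^2$, for $y>0$.

For Brownian $\xi$, the first property gives stationarity. The probability of a jump at $x$ then does not depend on $x$. It is zero by Fubini's theorem, since $G$ has countably many jumps. The second property now gives symmetry of $G(0)$. ∎

### A.2 Proof of Theorem 2

Let $H$ be the law of $Y$, let $H_n$ be its empirical version, and put $\hat p(z)=\hat F_n(z)-\hat F_n(z-1)$.

**1. Optimality conditions.** Differentiating Eq. 1 in the direction of a point mass at $s\ge0$ gives

$$D_n(s):=\int_{[s,s+1)}\frac{dH_n}{\hat p}\le1.$$

Since $\int D_n\,d\hat F_n=1$, equality holds $d\hat F_n$-a.e.

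Fix $\eta\in(0,1)$. All observations are below $T+1$, and with probability tending to one some observation lies in $[T,T+\eta]$. In that case $D_n(s)<D_n(T)\le1$ for all $s>T+\eta$. Hence $\hat F_n(T+\eta)=1$.

**2. Consistency.** Integrating $D_n\le1$ against $F_0$ gives $\int(p/\hat p)\,dH_n\le1$. For fixed $\gamma\in(0,1)$, the function $p/(\hat p+\gamma)$ has total variation at most $4/\gamma^2$. Integration by parts and the Glivenko–Cantelli theorem give $\int p^2/(\hat p+\gamma)\le1+o_P(1)$. Expanding the square,

$$\int_0^{T+1}\frac{(p-\hat p-\gamma)^2}{\hat p+\gamma}\le\gamma(T+1)+o_P(1).$$

Since $\gamma$ is arbitrary and $\hat p\le1$, we get $\hat p\to p$ in $L^2[0,T+1]$ in probability. The identity $\hat F_n(z)=\sum_{i=0}^{\lfloor z\rfloor}\hat p(z-i)$ gives the same convergence for $\hat F_n$.

Consequently, the Lévy distance between $\hat F_n$ and $F_0$ is $o_P(1)$. Choose a deterministic sequence $\eta_n\to0$ so slowly that this distance is $o_P(\eta_n)$ and $h_n=n^{1/3}\eta_n\to\infty$.

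**3. Rescaling.** For $|x|\le h_n$, write $z_k(x)=t_k+n^{-1/3}x$ and define

$$G_{n,k}(x)=n^{1/3}\big(\hat F_n(z_k(x))-u_k\big),\qquad R_{n,k}(x)=n^{2/3}\big(1-D_n(z_k(x))\big).$$

By Step 1, $R_n\ge0$ and $R_{n,k}=0$ $dG_{n,k}$-a.e. By Step 2 and differentiability at $t_k$, we have $\sup|g_n|=o_P(h_n)$.

Put $e_k(x)=n^{1/3}(\hat F_n-F_0)(z_k(x))$. For $1\le k\le m$, we have $e_k(x)=g_{n,k}(x)+o(1)|x|$ uniformly on the window. With probability tending to one, $e_0=e_{m+1}=0$ there.

For $1\le k\le m+1$, define $\zeta_{n,k}$ on $\mathbb R$ by $\zeta_{n,k}(0)=0$ and

$$\zeta_{n,k}(b)-\zeta_{n,k}(a)=n^{2/3}(H_n-H)(I_k),\qquad I_k=[z_k(a),z_k(b)).$$

The density $p$ is continuous at $t_k$, with value $p_k$. These local empirical processes therefore converge jointly in law, uniformly on compact sets, to independent two-sided Brownian motions with variances $p_k$ (van der Vaart, 1998, Theorem 19.28). Hence

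$$\xi_{n,k}=\zeta_{n,k}/p_k-\zeta_{n,k+1}/p_{k+1}$$

defines a process that converges to Brownian motion with covariance $J$.

Symmetrization and Doob's inequality give $E\sup_{|x|\le r}\zeta_{n,k}(x)^2\le Cr$. Summing over dyadic $r$ shows that $\|\zeta_n\|$ and $\|\xi_n\|$ are $O_P(1)$.

**4. Linearization.** With $\hat p$ evaluated at $z_k(x)$ on the right, we have the exact identity

$$n^{2/3}\Big(\int_{I_k}\frac{dH_n}{\hat p}-|I_k|\Big)=\int_{[a,b)}\frac{d\zeta_{n,k}}{\hat p}-\int_a^b\frac{e_k-e_{k-1}}{\hat p}\,dx.\tag{8}$$

The increment $R_{n,k}(b)-R_{n,k}(a)$ equals Eq. 8 for $k$ minus Eq. 8 for $k+1$.

On the window, $\hat p$ is a difference of two monotone functions whose total increments are $o_P(1)$. Thus $1/\hat p-1/p_k$ has supremum and total variation $o_P(1)$. Replacing $\hat p$ by $p_k$ in the first integral changes it by at most $o_P(1)\|\zeta_n\|(1+|a|+|b|)$, by integration by parts. In the second integral the change is at most $o_P(1)\int_a^b|e|$.

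Finally,

$$\frac{e_k-e_{k-1}}{p_k}-\frac{e_{k+1}-e_k}{p_{k+1}}=(Je)_k.$$

Replacing $e$ by $g_n$ gives Eq. 7. With probability tending to one, $G_n$ is therefore an $\varepsilon_n$-solution for $\xi_n$ on $[-h_n,h_n]$, where $\varepsilon_n=o_P(1)$.

**5. Passing to the limit.** Every subsequence has a further subsequence along which $(\xi_n,\|\xi_n\|,\varepsilon_n)$ and the indicator of this event converge jointly in law. By Skorokhod's representation we may assume almost sure convergence, attaching the samples through their conditional laws. Lemma 2 and continuity of $G$ at zero give $G_n(0)\to G(0)$. ∎

### A.3 Proof of Theorem 3

We use Schilder's theorem in the norm of $\mathcal X$ (Deuschel and Stroock, 1989, Theorem 1.3.27, applied to the two halves of the path). It states that $y^{-3/2}\xi$ satisfies a large deviation principle with speed $y^3$ and good rate function

$$I(\xi)=\tfrac12\int\xi'^\top\Sigma\,\xi',$$

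where $I=\infty$ for paths that are not absolutely continuous.

The set in Eq. 6 is nonempty, closed and convex in $L^2$. Thus Eq. 6 has a unique minimizer $g^*$.

**1. An energy inequality.** We claim that every solution satisfies

$$\tfrac12\int g^\top Jg\le I(\xi).\tag{9}$$

Assume $I(\xi)<\infty$, and let $\omega(x)=(1+|x|/K)^{-4}$. For large $K$, sublinear growth gives $|\omega'g_k|\le\omega f_k$. Since $R(x)=O(x^2)$ at infinity, integration by parts has no boundary terms. Using $R_k\,dG_k=0$,

$$\int\omega\,g^\top(\xi'-Jg)=\int\omega\,g^\top R'=\int R^\top(\omega f-\omega'g)\ge0.$$

The Cauchy–Schwarz inequality gives $\int\omega\,g^\top Jg\le2I(\xi)$. Letting $K\to\infty$ proves Eq. 9.

**2. The exponent.** By scaling, $G(yx)/y$ has the law of the solution for $y^{-3/2}\xi$. The set $\{G_j(0)\ge1\}$ is closed, and $I\ge\Lambda$ on it by Eq. 9. This proves the upper bound, also for $P(G_j(0)\ge y)$.

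The set $\{G_j(0-)>1\}$ is open. For $\kappa>1$ and $0<a<(\kappa-1)/f_j$, put $g(x)=\kappa g^*((x+a)/\kappa)$. This function is admissible, and $G_j(0-)\ge\kappa-f_ja>1$. The function $G$ is the solution for $\xi(x)=\int_0^xJg$, with $R=0$, and $I(\xi)=\kappa^3\Lambda$. Letting $\kappa\downarrow1$ proves the lower bound.

**3. Comparison with $\Lambda_A$.** Put

$$\beta_k=\Sigma_{kj}/\Sigma_{jj}>0,\qquad\varphi_y(x)=(y-f_jx)_+\mathbf 1_{\{x\ge0\}}.$$

Pointwise, $g^\top Jg\ge g_j^2/\Sigma_{jj}$, with equality exactly when $g=\beta g_j$.

The constraints in Eq. 6 imply $g_j(x)\ge1-f_jx$ for $x\ge0$. Hence $\int g_j^2\ge1/(3f_j)$, with equality exactly when $g_j=\varphi_1$ almost everywhere.

Thus $\Lambda\ge\Lambda_A$, with equality if and only if $\beta\varphi_1$ is admissible, in which case $g^*=\beta\varphi_1$. Admissibility means $f\ge f_j\beta$. By Eq. 2, this is (H).

**4. Comparison with $\Lambda_B$.** If $m\ge2$, choose $k$ adjacent to $j$. Set $g_j=\varphi_1$ and $g_k=v\varphi_1$, with all other coordinates zero. For small $v>0$ this is admissible, and its energy is

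$$\frac{J_{jj}+2vJ_{jk}+v^2J_{kk}}{6f_j}<\Lambda_B,$$

because $J_{jk}<0$. ∎

### A.4 Proof of Theorem 4

If $m=1$, Eq. 5 says that $G$ is the slope of the greatest convex minorant of $\xi(x)/J+fx^2/2$. This gives the first statement.

Let $m\ge2$. The lower bound follows from Theorem 3 and Eq. 4. So does the upper bound when (H) fails. We therefore assume (H), so that $\Lambda=\Lambda_A$. Write

$$\sigma^2=\Sigma_{jj},\qquad L=y/f_j,\qquad\mu(x)=fx+\beta\varphi_y(x).$$

We also put $B=\Sigma\xi$ and $\rho=\Sigma R\ge0$. Then $B$ has covariance $\Sigma$, and $d\rho=dB-g\,dx$.

**1. Localization.** Fix $\varepsilon>0$ with $6\varepsilon w\le\beta$. Fix $\delta\in(0,1/f_j)$ with

$$\delta\big(|Jf|+|J(f-f_j\beta)|\big)\le\varepsilon.$$

One further smallness condition on $\delta$ is imposed in Step 7. Constants may now depend on $\varepsilon$ and $\delta$, but not on $y$.

Let $\mathcal A_y$ be the event that $G_j(0)\ge y$ and

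$$\mu(x)-\varepsilon yw<G(x-)\le G(x)<\mu(x)+\varepsilon yw\qquad\text{for }x=\pm\delta y.$$

The set $\{G_j(0)\ge1\}\setminus\mathcal A_1$ is closed in $\mathcal X$. On it $g\ne g^*$, so $I>\Lambda$ by Eq. 9. A good rate function attains its infimum on a closed set when that infimum is finite. Scaling and Schilder's theorem therefore give, for large $y$,

$$P\big(\{G_j(0)\ge y\}\setminus\mathcal A_y\big)\le e^{-(\Lambda+c)y^3}.\tag{10}$$

**2. Change of measure.** Let $\tilde\xi(x)=\xi(x)-\int_0^xJ\beta\varphi_y$. Let $\tilde P$ be the measure under which $\tilde\xi$ is Brownian motion with covariance $J$, and put

$$\tilde B(x)=(\Sigma\tilde\xi)_j(x)=B_j(x)-\int_0^x\varphi_y.$$

Since $\int\varphi_y\,d\tilde B=f_j\int_0^L\tilde B$, the Cameron–Martin formula reads

$$\frac{dP}{d\tilde P}=\exp\Big(-\Lambda y^3-\frac{f_j}{\sigma^2}\int_0^L\tilde B\Big).\tag{11}$$

Eq. 5 becomes $dR=d\tilde\xi-J(G-\mu)\,dx$.

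**3. A local bound on $\rho_j(0)$.** Work on $\mathcal A_y$. Put $v^-=\varepsilon yw$ and $v^+=y(\beta-\varepsilon w)$, and define

$$\psi(x)=\begin{cases}(G(x)-v^-)_+,&x<0,\\-(v^+-G(x))_+,&x\ge0.\end{cases}$$

We have $\mu(-\delta y)\le0$, and $\mu(\delta y)\ge\beta y$ by (H). Hence $\psi$ vanishes outside $[-\delta y,\delta y]$ and satisfies $|\psi|\le C_1y$ for a fixed $C_1$. It is nonnegative and nondecreasing on $(-\infty,0)$, and nonpositive and nondecreasing on $[0,\infty)$. Let $\mathcal C$ be the deterministic class of all functions with these properties. Integrals of such functions against continuous paths are defined by parts.

Away from zero, $d\psi_k$ is absolutely continuous with respect to $dG_k$. If $G_k$ jumps at zero, then $R_k(0)=0$. Otherwise $\psi_k$ jumps down at zero by at least $v_k^+-v_k^-\ge\frac23y\beta_k$. Therefore

$$\int\psi^\top dR=-\int R^\top d\psi\ge\tfrac23y\,\beta^\top R(0)=\frac{2y\rho_j(0)}{3\sigma^2}.$$

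We also have $\psi^\top J(G-\mu)\ge\psi^\top J\psi$. Indeed, the nonpositive off-diagonal entries of $J$ give $\psi^\top J(G-v^-)\ge\psi^\top J\psi$ for $x<0$, and $\psi^\top J(G-v^+)\ge\psi^\top J\psi$ for $x\ge0$. The remaining terms are nonnegative, because

$$J(v^--\mu)=\varepsilon y\mathbf 1-xJf\ge0\quad\text{on }[-\delta y,0),$$

$$J(\mu-v^+)=\varepsilon y\mathbf 1+xJ(f-f_j\beta)\ge0\quad\text{on }[0,\delta y].$$

Combining these bounds, on $\mathcal A_y$ we obtain

$$\rho_j(0)\le\frac{3\sigma^2S}{2y},\qquad S:=\sup_{\psi\in\mathcal C}\Big(\int\psi^\top d\tilde\xi-\int\psi^\top J\psi\Big).\tag{12}$$

The variable $S\ge0$ depends only on $\tilde\xi$ restricted to $[-\delta y,\delta y]$.

**4. An exponential moment of $S$.** We claim that, for large $y$,

$$\tilde Ee^{3S/2}\le y^C.\tag{13}$$

First bound $\psi^\top J\psi$ below by $c\sum_k\psi_k^2$, and decompose each $|\psi_k|$ into level sets on each side of zero. If the level set at height $v$ has length $x(v)$, that side contributes $\int2v\,x(v)\,dv$ to $\int\psi_k^2$. Consequently,

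$$\tilde ES\le C\int_0^{C_1y}E\sup_{0\le x\le\delta y}\big(W(x)-cvx\big)\,dv\le C\int_0^{C_1y}\min\big(v^{-1},\sqrt y\big)\,dv\le C\log y.$$

Next, let $q$ be a path with Cameron–Martin norm $N=\sqrt{2I(q)}$. The class $\mathcal C$ is closed under multiplication by $s\in(0,1)$. Splitting the quadratic term in proportions $s$ and $1-s$ gives

$$S(\tilde\xi+q)\le\inf_{0<s<1}\Big(\frac{S(\tilde\xi)}s+\frac{N^2}{4(1-s)}\Big)=\Big(\sqrt{S(\tilde\xi)}+\frac N2\Big)^2.$$

Thus $\sqrt S$ is $\frac12$-Lipschitz along Cameron–Martin directions. Gaussian concentration for such functionals (Bogachev, 1998, Section 4.5) gives

$$\tilde P\big(\sqrt S>\tilde E\sqrt S+r\big)\le2e^{-2r^2}.$$

Eq. 13 follows from $S\le\frac76(\sqrt S-\tilde E\sqrt S)_+^2+7\tilde ES$ and $\frac32\cdot\frac76<2$.

**5. The constraint from a second coordinate.** Define

$$D(x)=\frac{3\sigma^2S}{2y}+\tilde B(x).$$

On $\mathcal A_y$ and for $x\in[0,L]$, we have $d\rho_j=d\tilde B+(y-G_j)\,dx$ with $G_j\ge y$. By Eq. 12,

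$$D\ge\rho_j\ge0\quad\text{on }[0,L].\tag{14}$$

Fix $k\ne j$, and let $\hat W=B_k-\beta_kB_j$. Under $\tilde P$ this is a Brownian motion independent of $\tilde B$. It is nondegenerate because $\Sigma$ is positive definite. Since $R\ge0$ and the entries of $\Sigma$ are positive, $\rho_k\le C_0\rho_j$ with $C_0=\max_l\Sigma_{kl}/\Sigma_{jl}$.

For a function $q$, put $\Delta_xq=q(x)-\frac12\big(q(x-1)+q(x+1)\big)$. Up to a constant,

$$\rho_k(x)=\hat W(x)+\beta_kD(x)+\tfrac12f_kx^2+\beta_k\int_0^x\varphi_y-\int_0^xG_k.$$

The last two terms are concave on $[0,L]$. Also, $\rho_k(x)\ge\Delta_x\rho_k$ because $\rho_k\ge0$. With Eq. 14, we conclude that on $\mathcal A_y$,

$$\Delta_x\hat W\le C_0D(x)-\beta_k\Delta_xD+f_k/2\qquad\text{for }x\in[1,L-1].\tag{15}$$

**6. A strict spectral gap.** For a Brownian motion $b$ with variance $\sigma^2$, started at $r>0$, define

$$Qq(r)=E_r\Big[e^{-(f_j/\sigma^2)\int_0^2b}\,\mathbf 1\{b\ge0\text{ on }[0,2]\}\,q(b(2))\Big].$$

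By the Feynman–Kac formula, $Q$ is the time-two operator of the self-adjoint semigroup on $L^2(0,\infty)$ with generator $\frac{\sigma^2}2\partial_r^2-\frac{f_j}{\sigma^2}r$ and a Dirichlet condition at zero. Its positive eigenfunction is $\mathrm{Ai}\big((2f_j/\sigma^4)^{1/3}r-\alpha\big)$. Hence its operator norm is

$$\|Q\|=e^{-2\lambda},\qquad\lambda=\alpha f_j^{2/3}(2\sigma^2)^{-1/3}.$$

The kernel of $Q$ is strictly positive and is bounded by a Gaussian transition density. Moreover, $Q1(r)\le Ce^{-2f_jr/\sigma^2}$. Thus $Q$ is Hilbert–Schmidt, $Q1\in L^2$, and $Q$ maps $L^2$ boundedly into $L^\infty$.

Define $Q^\circ$ like $Q$, with the additional factor

$$P\big(\Delta_1\hat W\le C_0b(1)-\beta_k\Delta_1b+f_k/2\ \big|\ b\big)$$

inside the expectation, where $\hat W$ is independent of $b$. This factor is strictly below one for every path. The kernel of $Q^\circ$ is therefore nonnegative and strictly smaller than that of $Q$.

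By compactness, there are nonnegative unit vectors $q_1,q_2$ with

$$\|Q^\circ\|=\langle q_1,Q^\circ q_2\rangle<\langle q_1,Qq_2\rangle\le\|Q\|.$$

Hence $\|Q^\circ\|\le e^{-2(\lambda+c_1)}$ for some $c_1>0$ that depends on neither $\delta$ nor $y$. Bounding the first and last factors by $Q$, we get

$$\sup_r\,(Q^\circ)^N1(r)\le Ce^{-2(\lambda+c_1)N}\qquad(N\ge2).\tag{16}$$

**7. Combining the estimates.** In terms of $D$, Eq. 11 gives

$$P(\mathcal A_y)=e^{-\Lambda y^3}\,\tilde E\Big[e^{3S/2}\,e^{-(f_j/\sigma^2)\int_0^LD}\,\mathbf 1_{\mathcal A_y}\Big].$$

Starting at $\delta y$, place $N=\lfloor(L-\delta y)/2\rfloor$ consecutive blocks of length two. We obtain an upper bound by keeping only the integral over these blocks, the constraint $D\ge0$ on them, and Eq. 15 at their midpoints.

Condition on $\tilde\xi$ up to time $\delta y$. This fixes $S$ and $D(\delta y)$. The variables $\Delta_x\hat W$ at the midpoints are independent of this past, of each other and of $\tilde B$. The remaining conditional expectation is therefore $(Q^\circ)^N1(D(\delta y))$, or zero if $D(\delta y)\le0$. By Eqs. 13 and 16,

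$$P(\mathcal A_y)\le Cy^C\exp\big(-\Lambda y^3-(\lambda+c_1)(1/f_j-\delta)y\big).$$

Choose $\delta$ so small that $(\lambda+c_1)(1/f_j-\delta)>\lambda/f_j$. Substituting $z=y/s_A$ in Eq. 4 gives

$$P(s_AZ>y)=\exp\big(-\Lambda y^3-\lambda y/f_j+O(\log y)\big).$$

Together with Eq. 10, this proves $P(G_j(0)\ge y)\le e^{-cy}P(s_AZ>y)$ for large $y$.

Finally, suppose that $G_j(0)\overset d=a+sZ$. Symmetry gives $a=0$ and lets us take $s\ge0$. Theorem 3 and Eq. 4 then force $s=s_A$, which contradicts the bound just proved. ∎
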